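# Asymptotically Optimal Modal Reduced Order Models for Nonnormal Problems with Initial Value Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well reduced order models (ROMs) built from eigenvectors approximate linear-quadratic problems with initial value controls when the system operator is not normal. We assume that its numerical range lies in a parabola and that the eigenvalues of its symmetric part grow at least like a power. This covers coercive advection diffusion operators with bounded advection, uniformly over conforming Galerkin discretizations. We prove Poincaré and Bernstein inequalities on spectral subspaces in which nonnormality costs only a logarithmic shift of the cutoff frequency. They lead to a ROM that keeps the first $k$ right eigenvectors but modifies the test space. For large $k$ its error equals that of the best rank-$k$ approximation of the solution operator, at all times simultaneously, up to this shift and a factor tending to one. With full observation, its Hessian is an asymptotically best rank-$k$ approximation. No eigenvector condition number appears. In dimension $d$ the bounds hold once $k\ge C(\mathrm{Pe}\log \mathrm{Pe})^d$, where $\mathrm{Pe}$ is the Peclet number, and this order is necessary for constant oblique advection on the three-dimensional cube. In contrast, classical modal truncation needs exponentially many modes in $\mathrm{Pe}$ on the cube, and for plane Couette advection its Hessian diverges faster than every power of $k$.

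**Key words.** optimal control, reduced order models, Hessian approximation, nonnormal operators, modal truncation, Peclet number

**AMS subject classifications.** 35P10, 47A12, 49M05, 65F15, 93A15

## 1. Introduction

We study eigenvector-based reduced order models (ROMs) for the optimal control problem

$$
\min_{\mathbf s}\ J(\mathbf s)=\int_0^T\Big(\tfrac12\mathbf y^T\mathbf Q\mathbf y+\mathbf c^T\mathbf y\Big)dt+\tfrac12\mathbf y(T)^T\mathbf Q_T\mathbf y(T)+\mathbf c_T^T\mathbf y(T)+\tfrac\beta2\mathbf s^T\mathbf M\mathbf s, \tag{1.1a}
$$

where the state solves

$$
\mathbf M\mathbf y'(t)+\mathbf A\mathbf y(t)=\mathbf f(t),\qquad \mathbf y(0)=\mathbf s. \tag{1.1b}
$$

Here $\mathbf M$ is symmetric positive definite, $\mathbf Q,\mathbf Q_T$ are symmetric positive semidefinite, and $\beta>0$. Our main examples are advection diffusion equations, for which $\mathbf A$ is not symmetric. Since every vector is a possible control, a ROM for the Hessian has to be accurate for all initial data.

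Heinkenschloss and Jando [8] approximate the Hessian by modal truncation. They use the $k$ slowest right eigenvectors as trial vectors and the corresponding left eigenvectors as test vectors, and then augment both sets by one vector. For symmetric $\mathbf A$ and full observation, the unaugmented ROM gives the best rank-$k$ Hessian approximation. They leave open the analysis for nonsymmetric $\mathbf A$, the dependence on the Peclet number, and the extension of the sequential method in [9] to general problems.

The difficulty is that the eigenvectors can be almost linearly dependent. A combination of rapidly decaying modes may then decay slowly, and spectral projections may be huge. We show that, for the operators considered here, the slow spectral *subspaces* are nevertheless nearly optimal. It is the spectral *projection* onto them that fails, and it can be replaced.

Suppose that the numerical range of $A=\mathbf M^{-1}\mathbf A$, in the $\mathbf M$ inner product, lies in the parabola $(\operatorname{Im}z)^2\le b^2\operatorname{Re}z$, and that the eigenvalues of its symmetric part obey the growth condition (2.1b). Let $\omega^2$ be the real part of the first discarded eigenvalue. We keep the $k$ right eigenvectors as trial vectors, but in the test space we replace the left eigenvectors close to the cutoff by right eigenvectors. The resulting solution operator $\widehat E(t)$ satisfies

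$$
e^{-t(\omega+\delta)^2}\le\min_{\operatorname{rank}X\le k}\|e^{-tA}-X\|\le\|e^{-tA}-\widehat E(t)\|\le\Big(1+\frac{4b^2}{\delta^2}\Big)e^{-t(\omega-4\delta)^2} \tag{1.2}
$$

for all $t\ge0$, provided that $\omega>4\delta$ (Theorem 5). The shift $\delta$ is explicit and grows only like $\log\omega$. For symmetric $\mathbf A$, the optimal error is $e^{-t\omega^2}$. Our further results are as follows.

- With full observation, the ROM Hessian is a best rank-$k$ approximation up to a factor $1+o(1)$. Error bounds also hold for all bounded observations and all augmentations, and they yield a convergent sequential method (Theorems 6 and 7, Corollary 8).
- For coercive advection diffusion in dimension $d$, the condition on $\omega$ holds when $k\ge C(\mathrm{Pe}\log\mathrm{Pe})^d$. For the undiscretized model problem of [8], this order cannot be lowered, however the first $k$ left and right eigenvectors and one fixed additional vector are combined (Corollary 9, Theorem 12).
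- For the same problem, classical modal truncation needs exponentially many modes in $\mathrm{Pe}$. For plane Couette advection of any nonzero strength, its Hessian diverges as $k\to\infty$ (Theorems 13 and 14).

We now discuss the closest earlier work. The exponential ill-conditioning of advection diffusion eigenfunctions was analyzed by Reddy and Trefethen [17], and Theorem 13 is a consequence of that phenomenon. Spans of slow modes have nevertheless long been used in hydrodynamic stability computations [16]. The recent error analysis of modal truncation in [19] concerns the classical spectral projection. The ROMs of Bashir et al. [2] use eigenvectors of the Hessian and hence depend on the observation.

Keldysh-type theorems give completeness of the root vectors [7], without a rate. Radzievskii [15] bounds approximation by root vectors in terms of $K$-functionals. The classical criteria for convergence of grouped eigenfunction expansions [13] apply to first order perturbations of the Laplacian only when $d=1$. To our knowledge, neither a bound like (1.2) nor the sharp number of modes was known.

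Our main tool, Theorem 2, is related to results of Kahan [10] and Pokrzywa [14] on nearly Hermitian matrices, in which the logarithm of the matrix size appears. Our estimate is local in the spectrum, independent of the dimension, and allows a skew part that grows with the frequency. Its proof combines the Crouzeix–Palencia theorem [3] with Blaschke products, which were used for spectral variation bounds in [18]. Theorem 14 uses pseudomodes in the spirit of Davies [4], who proved superpolynomial growth of individual eigenprojections for complex anharmonic oscillators [5].

Section 2 introduces the assumptions and the ROM Hessians, and section 3 the model problems. Section 4 proves the inequalities on spectral subspaces. Section 5 constructs and analyzes the new ROM. Section 6 contains the lower bounds.

## 2. Hessians and spectral subspaces

### 2.1. Full order problem

We use a setting that contains both (1.1) and the underlying partial differential equation. Let $\mathcal H$ be a complex Hilbert space. Let $\mathfrak a=\mathfrak s+i\mathfrak k$ be a closed sesquilinear form with dense domain $\mathcal D$, where $\mathfrak s$ and $\mathfrak k$ are Hermitian. Write $\mathfrak s(v)=\mathfrak s(v,v)$. We assume throughout that $\mathfrak s$ has discrete spectrum $\mu_1\le\mu_2\le\cdots$ and that, for some $b,\sigma>0$ and an integer $d\ge1$,

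$$
|\mathfrak k(v,v)|\le b\,\mathfrak s(v)^{1/2}\|v\|\qquad(v\in\mathcal D), \tag{2.1a}
$$

$$
\mu_j\ge3\sigma^2j^{2/d}\qquad\text{for all }j. \tag{2.1b}
$$

Let $A$ be the operator associated with $\mathfrak a$ and let $E(t)=e^{-tA}$. The adjoint $A^*$ satisfies the same assumptions.

For $\tau>0$ set $\|v\|_\tau^2=\mathfrak s(v)+\tau^2\|v\|^2$. By (2.1a), $|\mathfrak k(v,v)|\le b\|v\|_\tau^2/(2\tau)$. Since $\mathfrak k$ is Hermitian, it follows that

$$
|\mathfrak k(u,v)|\le\frac b{2\tau}\|u\|_\tau\|v\|_\tau. \tag{2.2}
$$

Both $E(t)$ and $E(t)^*$ satisfy the energy identity

$$
\frac d{dt}\|E(t)s\|^2=-2\mathfrak s(E(t)s),\qquad t>0. \tag{2.3}
$$

Given bounded positive semidefinite operators $Q,Q_T$, the optimality condition is $\nabla J(s)=(H+\beta I)s+\nabla J(0)=0$, where

$$
H=\int_0^TE(t)^*QE(t)\,dt+E(T)^*Q_TE(T). \tag{2.4}
$$

For (1.1), $\mathcal H$ is $\mathbb C^n$ with the $\mathbf M$ inner product, $Q=\mathbf M^{-1}\mathbf Q$, and $Q_T=\mathbf M^{-1}\mathbf Q_T$. *Full observation* means $Q=Q_T=I$.

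### 2.2. ROM Hessians

Let $\mathcal U,\mathcal T\subset\mathcal D$ be trial and test spaces of equal finite dimension with $\mathcal U\cap\mathcal T^\perp=\{0\}$. The reduced state $\widehat y(t)=\widehat E(t)s\in\mathcal U$ is defined by

$$
\langle\widehat y'(t),w\rangle+\mathfrak a(\widehat y(t),w)=0,\qquad\langle\widehat y(0)-s,w\rangle=0\qquad(w\in\mathcal T). \tag{2.5}
$$

Replacing $E$ by $\widehat E$ in (2.4) gives the ROM Hessian $\widehat H$ of [8, (2.14)]. It is positive semidefinite, and its range lies in $\mathcal T$.

### 2.3. Spectral subspaces

List the eigenvalues $\lambda_j$ of $A$ with algebraic multiplicity and nondecreasing real parts, and set $\omega_j=(\operatorname{Re}\lambda_j)^{1/2}$. Let $P_\omega$ be the spectral projection for the eigenvalues with $\omega_j<\omega$. Define

$$
\mathcal V_\omega=\operatorname{range}P_\omega,\qquad\mathcal W_\omega=\operatorname{range}P_\omega^*.
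$$

These spaces are spanned by right and left root vectors, respectively, and have real bases if the problem is real. The spaces $\mathcal V_\omega$ and $\mathcal W_\omega^\perp=\ker P_\omega$ are invariant under $E(t)$. The spaces $\mathcal W_\omega$ and $\mathcal V_\omega^\perp$ are invariant under $E(t)^*$.

We call $k\ge1$ *admissible* if $\omega_k<\omega_{k+1}$. Then $\dim\mathcal V_\omega=k$ for $\omega=\omega_{k+1}$. Classical modal truncation, the basic ROM of [8], takes $\mathcal U=\mathcal V_\omega$ and $\mathcal T=\mathcal W_\omega$. Its Hessian is

$$
H_k^{\rm mod}=P_\omega^*HP_\omega. \tag{2.6}
$$

**Lemma 1.** *We have $\omega_j\ge\sigma j^{1/d}$. The root vectors of $A$ with $\omega_j\ge\omega$ span a subspace of $\mathcal D\cap\mathcal W_\omega^\perp$ that is dense in the norm $\|\cdot\|_1$.*

*Proof.* Take the trace of $A$ on an invariant subspace with eigenvalues $\lambda_1,\dots,\lambda_j$. Ky Fan's principle gives

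$$
j\omega_j^2\ge\sum_{l\le j}\operatorname{Re}\lambda_l\ge\sum_{l\le j}\mu_l\ge\sigma^2j^{1+2/d}.
$$

In infinite dimensions we use the completeness theorem [7, Cor. XI.9.31]. It states that the root vectors span a dense subspace if the resolvent belongs to the Schatten class $\mathfrak S_p$ and is polynomially bounded at infinity on rays that divide the plane into angles less than $\pi/p$. By (2.1b), the first condition holds for large $p$. By (2.1a), the second holds on every ray except the positive real axis.

Applying $(A+I)^{-1}$ shows that the span is dense in the domain of $A$ in the graph norm, and hence in $\mathcal D$. Finally apply $I-P_\omega$, which is continuous on $\mathcal D$. ∎

## 3. Model problems

Let $\Omega\subset\mathbb R^d$ be bounded and open, and consider

$$
A=-\kappa\Delta+a\cdot\nabla+\gamma \tag{3.1}
$$

with homogeneous Dirichlet conditions. Here $\kappa>0$, the coefficients $a,\gamma$ are real and bounded, and we assume the coercivity condition $\gamma-\frac12\operatorname{div}a\ge0$ in the sense of distributions. Define

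$$
\mathrm{Pe}=\max\{2,\ \|a\|_\infty|\Omega|^{1/d}/\kappa\}.
$$

We have $\mathfrak s(v)\ge\kappa\|\nabla v\|^2$ and $|\mathfrak k(v,v)|\le\|a\|_\infty\|\nabla v\|\|v\|$. The $j$th Dirichlet eigenvalue of $-\Delta$ is at least a dimensional constant times $(j/|\Omega|)^{2/d}$ [11]. Thus (2.1) holds with

$$
b=\mathrm{Pe}\,\sqrt\kappa\,|\Omega|^{-1/d},\qquad\sigma=c_d\sqrt\kappa\,|\Omega|^{-1/d}. \tag{3.2}
$$

Restricting the form to a subspace preserves (2.1a) and can only increase the $\mu_j$. Every conforming Galerkin discretization therefore satisfies (2.1) with the same constants.

The lower bounds use two examples, both undiscretized, with full observation and $T=1$.

*The cube.* Let $\Omega=(0,1)^3$, $\gamma=1/2$, and $\kappa\le1/2$. Let $a$ be a constant unit vector with $a_1,a_2>0$, so that $\mathrm{Pe}=1/\kappa$. The choice $a=(2,1,1)^T/\sqrt6$ is the one in [8, sect. 7.2]. With $p_l=a_l/(2\kappa)$, the right ($+$) and left ($-$) eigenfunctions and their eigenvalues are

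$$
\prod_{l=1}^3e^{\pm p_lx_l}\sin(j_l\pi x_l),\qquad\gamma+\frac1{4\kappa}+\kappa\pi^2|j|^2,\qquad j\in\mathbb N^3. \tag{3.3}
$$

*Couette advection.* Let $A=-\Delta+bx_1\partial_{x_2}$ on $(-1,1)\times(\mathbb R/2\pi\mathbb Z)$, with Dirichlet conditions at $x_1=\pm1$ and any $b>0$. Then (2.1) holds with this $b$, with $d=2$, and with an absolute constant $\sigma$.

## 4. Energy estimates on spectral subspaces

### 4.1. A matrix inequality

We use the following theorem of Crouzeix and Palencia [3]. If $B$ is a matrix and $g$ is holomorphic near its numerical range, then $\|g(B)\|$ is at most $1+\sqrt2$ times the maximum of $|g|$ on that range.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $B$ be a matrix with eigenvalues $z_1,\dots,z_n$ whose numerical range lies in $\{z:(\operatorname{Im}z)^2\le b^2\operatorname{Re}z\}$. Then every eigenvalue $\mu$ of $(B+B^*)/2$ satisfies*

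$$
\sum_{j=1}^n\exp\Big(-\frac\pi b\Big|\sqrt{\operatorname{Re}z_j}-\sqrt\mu\Big|\Big)\ge c_0. \tag{4.1}
$$

*Proof.* Scale $B$ so that $b=\pi$. Put $L=100$ and replace $B$ by $B+L^2I$. Each square root in (4.1) increases by at most $L$, so the sum changes by a factor of at most $e^L$. The numerical range and $\mu$ now lie in the convex set

$$
F=\{z:\operatorname{Re}z\ge L^2,\ (\operatorname{Im}z)^2<\pi^2\operatorname{Re}z\}.
$$

Write $\omega(z)=\sqrt{\operatorname{Re}z}$ and $x=\sqrt\mu\ge L$. We derive a contradiction from

$$
\sum_je^{-|\omega(z_j)-x|}\le\frac{e^{-L}}{128L}. \tag{4.2}
$$

This proves the theorem with $c_0=e^{-2L}/(128L)$.

*Step 1: A function that annihilates $B$.* For $z\in F$ let $\zeta=\xi+i\eta$ be the principal square root of $z-\pi^2/4$, and set $w(z)=\cosh\zeta$. The identity

$$
(\operatorname{Im}z)^2-\pi^2\operatorname{Re}z=(4\eta^2-\pi^2)(\xi^2+\pi^2/4)
$$

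shows that $|\eta|<\pi/2$. Hence $\operatorname{Re}w=\cosh\xi\cos\eta>0$. Moreover, $0\le\omega(z)^2-\xi^2\le\pi^2/4$, so $\omega(z)-1/10\le\xi\le\omega(z)$. Since $\sinh\xi\le|w|\le\cosh\xi$ and $w'=\sinh\zeta/(2\zeta)$, we obtain

$$
\tfrac14e^{\omega(z)}\le|w(z)|\le e^{\omega(z)},\qquad|w'(z)|\le\frac{4|w(z)|}{\omega(z)}. \tag{4.3}
$$

With $w_j=w(z_j)$ define

$$
\Phi=\prod_{j=1}^n\phi_j,\qquad\phi_j(z)=\frac{w(z)-w_j}{w(z)+\overline{w_j}}.
$$

The factors are holomorphic near $F$ and have modulus at most one on $F$. By the Cayley–Hamilton theorem, $\Phi(B)=0$.

*Step 2: $\Phi$ is almost constant near $\mu$.* Let $z\in F$ satisfy $|\omega(z)-x|\le L$. Then $\omega(z)\ge\max\{L,x-L\}\ge x/2$. Let $\rho_j$ be the ratio of the smaller to the larger of $|w(z)|$ and $|w_j|$. By (4.2) and (4.3),

$$
\sum_j\rho_j\le4\sum_je^{-|\omega(z)-\omega(z_j)|}\le\frac1{32L}.
$$

In particular $\rho_j\le1/2$, and therefore

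$$
|\phi_j(z)|\ge1-2\rho_j,\qquad|\phi_j'(z)|=\frac{2|w'(z)|\operatorname{Re}w_j}{|w(z)+\overline{w_j}|^2}\le\frac{32\rho_j}{\omega(z)}.
$$

It follows that

$$
|\Phi(\mu)|\ge\tfrac12,\qquad|\Phi'(z)|\le\frac2{Lx}. \tag{4.4}
$$

Now set

$$
g(z)=\big(\Phi(z)-\Phi(\mu)\big)\frac{z+\mu}{z-\mu}.
$$

If $z\in F$ and $|z-\mu|\ge Lx$, then $|g(z)|\le2(1+2x/L)\le6x/L$. If $|z-\mu|\le Lx$, then (4.4) holds along the segment from $\mu$ to $z$, and $|z+\mu|\le3x^2$. Again $|g(z)|\le6x/L$. Thus

$$
\|g(B)\|\le(1+\sqrt2)\,6x/L. \tag{4.5}
$$

*Step 3: An approximate eigenvector.* Write $B=S+iK$ with $S,K$ Hermitian, and choose a unit vector $v$ with $Sv=\mu v$. The vector $r=(B+\mu)^{-1}(B-\mu)v$ solves $(B+\mu)r=iKv$. Inequality (2.2), applied to the form of $B$ with $\tau=x$, gives

$$
\|r\|_x^2=\operatorname{Re}\langle(B+\mu)r,r\rangle\le\frac\pi{2x}\|v\|_x\|r\|_x=\frac\pi{\sqrt2}\|r\|_x.
$$

Hence $\|r\|\le\pi/(\sqrt2x)$. But $g(B)r=-\Phi(\mu)v$. By (4.4) and (4.5),

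$$
\frac12\le\|g(B)r\|\le\frac{6\pi(1+\sqrt2)}{\sqrt2L}<\frac13,
$$

which is the desired contradiction. ∎

### 4.2. Poincaré and Bernstein inequalities

With the value of $c_0$ from the preceding proof, define the increasing function

$$
\delta(\omega)=\frac b\pi\Big[d\log\Big(1+\frac{\omega+b}\sigma\Big)+\log\frac{1+d!}{c_0}\Big]. \tag{4.6}
$$

Note that $\delta(\omega)\ge60b$. We have not optimized $c_0$. The leading coefficient $1/\pi$ is optimal for $d=1$; see Corollary 11.

**Theorem 3.** *Assume (2.1) and let $\omega>0$.*

(i) *If $v\in\mathcal D$ is orthogonal to $\mathcal W_\omega$ or to $\mathcal V_\omega$, then $\mathfrak s(v)^{1/2}\ge(\omega-\delta(\omega))\|v\|$.*

(ii) *If $v\in\mathcal V_\omega$ or $v\in\mathcal W_\omega$, then $\mathfrak s(v)^{1/2}\le(\omega+\delta(\omega))\|v\|$.*

*Proof.* In each part the second alternative follows from the first, applied to $A^*$.

For (i), Lemma 1 allows us to assume that $v$ lies in a finite-dimensional invariant subspace of $A$ on which all $\omega_j\ge\omega$. Let $B$ be the restriction of $A$ to this subspace. Its Hermitian part represents the restriction of $\mathfrak s$. Let $\mu$ be the smallest eigenvalue of this Hermitian part. By Lemma 1,

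$$
\begin{aligned}
\sum_{\omega_j\ge\omega}e^{-\pi(\omega_j-\omega)/b}
&=\int_0^\infty e^{-t}\,\#\{j:\omega\le\omega_j\le\omega+bt/\pi\}\,dt\\
&\le\int_0^\infty e^{-t}\Big(\frac{\omega+bt}\sigma\Big)^ddt\le(1+d!)\Big(\frac{\omega+b}\sigma\Big)^d.
\end{aligned}
$$

If $\sqrt\mu<\omega$, Theorem 2 gives

$$
c_0\le e^{-\pi(\omega-\sqrt\mu)/b}(1+d!)\Big(\frac{\omega+b}\sigma\Big)^d,
$$

and so $\omega-\sqrt\mu\le\delta(\omega)$.

For (ii), take $B=A|_{\mathcal V_\omega}$ and the largest eigenvalue $\mu$ of its Hermitian part. If $\sqrt\mu>\omega$, Theorem 2 gives $c_0\le(\omega/\sigma)^de^{-\pi(\sqrt\mu-\omega)/b}$, and so $\sqrt\mu-\omega\le\delta(\omega)$. ∎

### 4.3. Angles between left and right subspaces

A left spectral subspace is almost contained in a slightly larger right one. The following is a nonsymmetric counterpart of the Davis–Kahan theorem [6].

**Lemma 4.** *Let $\delta=\delta(\omega)$ and $\omega>3\delta$. If $u\perp\mathcal V_\omega$ and $w\in\mathcal W_{\omega-3\delta}$, then*

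$$
|\langle u,w\rangle|\le\frac{2b}\delta\|u\|\|w\|.
$$

*Proof.* Let $u,w$ be unit vectors. Put $\tau=\omega-\delta$, $\theta=\omega-2\delta$, $G=\tau^2-\theta^2$, and $m=\tau^2+\theta^2$. Define $u_t=E(t)^*u$ and $w_t=e^{tA^*}w$, the latter within the finite-dimensional space $\mathcal W_{\omega-3\delta}$. Theorem 3 and (2.3) give

$$
\|u_t\|\le e^{-t\tau^2},\qquad\|w_t\|\le e^{t\theta^2},\qquad\mathfrak s(w_t)\le\theta^2\|w_t\|^2.
$$

Integration by parts in (2.3) yields

$$
\int_0^\infty e^{mt}\mathfrak s(u_t)\,dt=\frac12+\frac m2\int_0^\infty e^{mt}\|u_t\|^2dt\le\frac12+\frac m{2G}=\frac{\tau^2}G.
$$

Hence both $\int_0^\infty e^{mt}\|u_t\|_\tau^2dt$ and $\int_0^\infty e^{-mt}\|w_t\|_\tau^2dt$ are at most $2\tau^2/G$.

Now $\frac d{dt}\langle u_t,w_t\rangle=2i\mathfrak k(u_t,w_t)$, and $\langle u_t,w_t\rangle\to0$ as $t\to\infty$. By (2.2) and the Cauchy–Schwarz inequality,

$$
|\langle u,w\rangle|\le\frac b\tau\cdot\frac{2\tau^2}G\le\frac{2b}{\tau-\theta}=\frac{2b}\delta.\qquad∎
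$$

## 5. Modal ROM Hessians for nonnormal problems

Throughout this section $k$ is admissible and

$$
\omega=\omega_{k+1},\qquad\delta=\delta(\omega),\qquad\vartheta=\omega-4\delta>0. \tag{5.1}
$$

By Lemma 1, the last condition holds for all $k\ge k_0(b,\sigma,d)$. Set

$$
\mathcal V=\mathcal V_\omega,\qquad\mathcal W=\mathcal W_{\omega-3\delta},\qquad\alpha=2b/\delta,\qquad\chi=(1-\alpha^2)^{-1/2}.
$$

Then $\chi\le1+\alpha^2\le1.01$. Given a finite-dimensional trial space $\mathcal U$ with $\mathcal V\subset\mathcal U\subset\mathcal D$, we choose the test space

$$
\mathcal T=\mathcal W\oplus\mathcal Z,\qquad\mathcal Z=\mathcal U\cap\mathcal W^\perp. \tag{5.2}
$$

Since $\mathcal H=\mathcal V_{\omega-3\delta}\dotplus\mathcal W^\perp$, we have $\dim\mathcal T=\dim\mathcal U$. A vector in $\mathcal U\cap\mathcal T^\perp$ lies in $\mathcal Z$ and is orthogonal to $\mathcal Z$, so it vanishes. Thus (2.5) is well posed.

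### 5.1. Basic ROM

The basic ROM uses $\mathcal U=\mathcal V$. Its test space is spanned by the left root vectors with $\omega_j<\omega-3\delta$ and the right root vectors with $\omega-3\delta\le\omega_j<\omega$. Because $\mathcal V$ is invariant,

$$
\widehat E(t)=E(t)R,
$$

where $R$ is the projection onto $\mathcal V$ along $\mathcal T^\perp$. The ROM has the same dynamics as classical modal truncation. Only its initial value differs.

**Theorem 5.** *Assume (2.1) and (5.1). For every $t\ge0$ the basic ROM satisfies*

$$
e^{-t(\omega+\delta)^2}\le\min_{\operatorname{rank}X\le k}\|E(t)-X\|\le\|E(t)-\widehat E(t)\|\le\chi e^{-t\vartheta^2}.
$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal V$. The sum in (5.2) is orthogonal and $\mathcal Z\subset\mathcal V$. Lemma 4 therefore gives $\|(I-\Pi)w\|\le\alpha\|w\|$ for $w\in\mathcal T$. Consequently $\Pi:\mathcal T\to\mathcal V$ is bijective, and $\|(I-\Pi)w\|\le\alpha\chi\|\Pi w\|$.

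Let $e=s-Rs\in\mathcal T^\perp$, so that $(I-\Pi)e=(I-\Pi)s$. Choose $w\in\mathcal T$ with $\Pi w=\Pi e$. From

$$
0=\langle e,w\rangle=\|\Pi e\|^2+\langle(I-\Pi)s,(I-\Pi)w\rangle
$$

we obtain

$$
\|\Pi e\|\le\alpha\chi\|(I-\Pi)s\|,\qquad\|e\|\le\chi\|(I-\Pi)s\|. \tag{5.3}
$$

The error $E(t)s-\widehat E(t)s=E(t)e$ stays in $\mathcal W^\perp$. On this space $\mathfrak s(v)\ge\vartheta^2\|v\|^2$ by Theorem 3(i). Thus (2.3) gives

$$
\|E(t)e\|\le e^{-t\vartheta^2}\|e\|, \tag{5.4}
$$

which proves the upper bound.

For the lower bound, let the cutoff in Theorem 3(ii) decrease to $\omega$. Together with (2.3) this shows that

$$
\|E(t)v\|\ge e^{-t(\omega+\delta)^2}\|v\| \tag{5.5}
$$

on the span of the root vectors with $\omega_j\le\omega$. This span has dimension at least $k+1$, so it contains a nonzero vector in the kernel of any $X$ of rank at most $k$. ∎

The next theorem extends the best approximation property in [8, sect. 4.2.1] to nonnormal problems.

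**Theorem 6.** *Assume (2.1) and full observation. As $k\to\infty$ through admissible values, the basic ROM satisfies*

$$
\|H-\widehat H\|=(1+o(1))\min_{\operatorname{rank}X\le k}\|H-X\|=\frac{1+o(1)}{2\operatorname{Re}\lambda_{k+1}}.
$$

*The convergence is uniform over all problems with the same $b,\sigma,d,T$.*

*Proof.* By Lemma 1 and (4.6), $\omega\to\infty$, $\delta/\omega\to0$, and $\alpha\to0$, all uniformly. By (5.5) and the same dimension argument as before, every $X$ of rank at most $k$ satisfies

$$
\|H-X\|\ge\int_0^Te^{-2t(\omega+\delta)^2}dt=\frac{1+o(1)}{2\omega^2}.
$$

For the upper bound we first compare $E$ and $E^*$. For unit vectors $u,v$,

$$
\frac d{dr}\langle E(r)u,E(t-r)v\rangle=-2i\mathfrak k(E(r)u,E(t-r)v).
$$

By (2.3), $\int_0^t\|E(r)u\|_\tau^2dr\le\frac12+\tau^2t$, and likewise for $v$. Inequality (2.2) with $\tau^2=1/(2t)$ then gives

$$
\|E(t)-E(t)^*\|\le b\sqrt{2t}.
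$$

Let $\|s\|=1$ and $e=s-Rs$. Since $\Pi E(t)^*(I-\Pi)=0$, this bound, (5.3), and (5.4) imply

$$
\|\Pi E(t)e\|\le\min\{\alpha\chi+b\sqrt{2t},\ \chi e^{-t\vartheta^2}\}.
$$

The reduced state $\widehat y(t)=E(t)Rs$ lies in $\mathcal V$ and has norm at most $3$. Moreover,

$$
\|E(t)s\|^2-\|\widehat y(t)\|^2=\|E(t)e\|^2+2\operatorname{Re}\langle\Pi E(t)e,\widehat y(t)\rangle.
$$

Integrating, substituting $r=t\vartheta^2$, and adding the terminal term gives

$$
|\langle(H-\widehat H)s,s\rangle|\le\frac{\chi^2}{2\vartheta^2}+\frac6{\vartheta^2}\int_0^\infty\min\Big\{\alpha\chi+\frac{b\sqrt{2r}}\vartheta,\ \chi e^{-r}\Big\}dr+8e^{-T\vartheta^2}.
$$

The integral tends to zero by dominated convergence. Since $H-\widehat H$ is self-adjoint, its norm is at most $(1+o(1))/(2\omega^2)$. ∎

### 5.2. Augmenting the ROM

The trial space can be enlarged by the gradient or by the vector to which the Hessian is applied, as in [8], or by any other vectors in $\mathcal D$. With the test space (5.2), the error bound is preserved up to a factor of two.

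**Theorem 7.** *Assume (2.1) and (5.1). For every finite-dimensional $\mathcal U$ with $\mathcal V\subset\mathcal U\subset\mathcal D$, the ROM (2.5), (5.2) satisfies*

$$
\|E(t)s-\widehat E(t)s\|\le2\chi e^{-t\vartheta^2}\operatorname{dist}(s,\mathcal V).
$$

*For all bounded positive semidefinite $Q,Q_T$,*

$$
\|H-\widehat H\|\le\varepsilon:=9\Big(\frac{\|Q\|}{\vartheta^2}+\|Q_T\|e^{-T\vartheta^2}\Big). \tag{5.6}
$$

*Proof.* Let $R$ and $e=s-Rs$ belong to the basic ROM. Let $z(t)$ solve (2.5) with trial and test space $\mathcal Z=\mathcal U\cap\mathcal W^\perp$ and initial data $e$. We claim that $\widehat y(t)=E(t)Rs+z(t)$.

The first term lies in $\mathcal U$ and solves the full equation. The second satisfies the reduced equation for test vectors in $\mathcal Z$ by definition. It also does so for $w\in\mathcal W$, since $z\perp\mathcal W$ and $\mathfrak a(z,w)=\langle z,A^*w\rangle=0$. Finally, the initial error $z(0)-e$ is orthogonal to both $\mathcal Z$ and $\mathcal W$. This proves the claim.

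The Galerkin solution $z$ satisfies the energy identity, so Theorem 3(i) gives $\|z(t)\|\le e^{-t\vartheta^2}\|e\|$. The first assertion follows from (5.3) and (5.4). With $D(t)=E(t)-\widehat E(t)$,

$$
\|E^*QE-\widehat E^*Q\widehat E\|\le\|Q\|\,(2\|D\|+\|D\|^2)\le9\|Q\|e^{-t\vartheta^2}.
$$

The same estimate applies to the terminal term, and (5.6) follows. ∎

**Corollary 8.** *Under the assumptions of Theorem 7, let $\widehat H_0,\widehat H_1,\dots$ be ROM Hessians with arbitrary augmentations, which may depend on the iterates. For every $\beta>0$, the sequence*

$$
s_{j+1}=s_j-\big(\widehat H_j+(\beta+\varepsilon)I\big)^{-1}\nabla J(s_j)
$$

*converges to the optimal control $s_*$, and*

$$
\|s_{j+1}-s_*\|_{H+\beta I}\le\frac{2\varepsilon}{\beta+2\varepsilon}\|s_j-s_*\|_{H+\beta I}.
$$

*Proof.* By (5.6),

$$
H+\beta I\preceq\widehat H_j+(\beta+\varepsilon)I\preceq(1+2\varepsilon/\beta)(H+\beta I).
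$$

The error propagation operator is self-adjoint in the $H+\beta I$ inner product, and its spectrum lies in $[0,2\varepsilon/(\beta+2\varepsilon)]$. ∎

### 5.3. Dependence on the Peclet number

**Corollary 9.** *There are constants $c,C>0$, depending only on $d$, such that the following holds for (3.1) and all its conforming Galerkin discretizations. If $k$ is admissible and*

$$
k\ge C(\mathrm{Pe}\log\mathrm{Pe})^d,
$$

*then (5.1) holds and $\vartheta^2\ge c\kappa(k/|\Omega|)^{2/d}$.*

*Proof.* Put $Y=\omega/b$. Lemma 1 and (3.2) give $Y\ge c_dk^{1/d}/\mathrm{Pe}$. By (4.6),

$$
\frac\delta\omega\le C'\,\frac{\log(2+Y)+\log\mathrm{Pe}}Y,
$$

where $C'$ depends only on $d$. The right-hand side is at most $1/8$ when $Y$ exceeds a sufficiently large multiple of $\log\mathrm{Pe}$. Then $\vartheta\ge\omega/2\ge\sigma k^{1/d}/2$. ∎

Above this threshold, the bounds in Theorems 5 and 7 have the same form as for pure diffusion, with constants independent of the advection.

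## 6. Lower bounds

### 6.1. The number of modes

The logarithm in Corollary 9 is already needed for constant advection. After odd reflection, the exponential weight in (3.3) has a corner. Such a corner also causes logarithms in polynomial approximation with the weight $e^{-|x|}$; see [12].

**Lemma 10.** *There is an absolute constant $C_1$ with the following property. Let $p>0$, let $m\ge1$ be an integer, and put $q=e^{-\pi^2m/(2p)}$. If $pq\ge C_1$, then there is a nonzero $v\in H_0^1(0,1)$ with*

$$
\int_0^1v(x)e^{px}\sin(j\pi x)\,dx=0\quad(1\le j<m),\qquad\|v'\|\le C_1\sqrt{p/q}\,\|v\|.
$$

*Proof.* The $2$-periodic function

$$
G(x)=\frac12-\frac4{\pi^2}\sum_{n\ge1,\ n\text{ odd}}\frac{e^{in\pi x}}{n^2}
$$

belongs to $H^1(-1,1)$ and satisfies

$$
\operatorname{Re}G(x)=|x|,\qquad\operatorname{Im}G'(x)=\frac2\pi\log|\tan(\pi x/2)|\qquad\text{on }(-1,1).
$$

Define $\ell\in(0,1/2)$ by $\tan(\pi\ell/2)=q$, so that $q/2\le\ell\le q$. Put $\rho=\sqrt{\ell/p}$. The ratio $\rho/\ell=(p\ell)^{-1/2}$ is small when $C_1$ is large. Set

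$$
F(x)=\frac{\rho^2}{\big(1-(1-\rho)e^{i\pi(x-\ell)}\big)^2},\qquad u=e^{i\pi mx+ip\operatorname{Im}G}F,\qquad v(x)=u(x)-u(-x).
$$

By periodicity, $v(0)=v(1)=0$. On $(-1,1)$, the function $e^{p|x|}u=e^{i\pi mx}e^{pG}F$ contains only Fourier modes $e^{in\pi x}$ with $n\ge m$. This proves the orthogonality relations.

On $[-1,1]$ we have $|F|\asymp(1+|x-\ell|/\rho)^{-2}$ and $|F'|\le2\pi|F|/\rho$. Thus

$$
\|u\|_{L^2(0,1)}^2\ge c\rho,\qquad\|u\|_{L^2(-1,0)}^2\le C\rho(\rho/\ell)^3,
$$

and so $\|v\|^2\ge c'\rho$ for large $C_1$.

The derivative of the phase $\pi mx+p\operatorname{Im}G$ is $2p\psi/\pi$, where

$$
\psi(x)=\log|\tan(\pi x/2)|-\log q.
$$

For $|x-\ell|\le\ell/2$ we have $|\psi|\le C|x-\ell|/\ell$. Elsewhere,

$$
|F|\le\frac{C\rho^2}{(\ell+|x|)^2},\qquad|\psi|\le C+\big|\log(|x|/\ell)\big|+\big|\log(1-|x|)\big|.
$$

Therefore

$$
\int_{-1}^1\psi^2|F|^2dx\le C\big(\rho^3/\ell^2+\rho^4/\ell^3\big)\le C\rho^3/\ell^2.
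$$

It follows that $\|v'\|^2\le C(p^2\rho^3/\ell^2+1/\rho)\le C\rho\,p/q$. ∎

**Corollary 11.** *For $d=1$, Theorem 3(i) becomes false if $\delta$ is multiplied by any fixed factor less than one.*

*Proof.* Take $A=-\partial_x^2+b\partial_x$ on $(0,1)$ with Dirichlet conditions, and put $p=b/2$. Then $\sigma=\pi/\sqrt3$ is allowed, the eigenfunctions are $e^{px}\sin(j\pi x)$, and $\omega_j^2=p^2+\pi^2j^2$. Let

$$
m=\lfloor(b/\pi^2)\log(p/C_1)\rfloor,\qquad\omega=\omega_m.
$$

As $b\to\infty$, both $\omega$ and $\delta(\omega)$ equal $(1+o(1))(b/\pi)\log b$. But Lemma 10 gives a unit vector $v\perp\mathcal V_\omega$ with $\mathfrak s(v)^{1/2}=O(b)$. ∎

**Theorem 12.** *For the cube example there is $c>0$, depending only on $a$, with the following property. Let $\kappa\le c$, let $k\le c(\mathrm{Pe}\log\mathrm{Pe})^3$ be admissible, and put $\omega=\omega_{k+1}$. If $g\in\mathcal H$ and $X$ is a bounded linear operator with range in $\mathcal V_\omega+\mathcal W_\omega+\operatorname{span}\{g\}$, then*

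$$
\|H-X\|\ge c\,\mathrm{Pe}^{-3/4}.
$$

*Proof.* All indices $j_l$ of the first $k$ eigenfunctions in (3.3) are less than $m=\lceil4k^{1/3}\rceil$. For small $c$,

$$
e^{-\pi^2m/(2p_l)}\ge\mathrm{Pe}^{-1/2},\qquad l=1,2.
$$

Let $v_1,v_2$ be the functions from Lemma 10 for $p_1,p_2$, and set

$$
v(x)=v_1(x_1)\,v_2(1-x_2)\,v_3(x_3).
$$

The first factor makes $v$ orthogonal to $\mathcal V_\omega$, and the second makes it orthogonal to $\mathcal W_\omega$. Choose $v_3\in\operatorname{span}\{\sin\pi x_3,\sin2\pi x_3\}$ so that $v\perp g$ and $\|v\|=1$. Then

$$
\langle Xv,v\rangle=0,\qquad\|\nabla v\|\le C\,\mathrm{Pe}^{3/4},\qquad\mathfrak s(v)\le C\,\mathrm{Pe}^{1/2}.
$$

Let $y(t)=E(t)v$. Integrating the advection term by parts gives

$$
|\mathfrak a(y,v)|\le\mathfrak s(y)^{1/2}\mathfrak s(v)^{1/2}+\|\nabla v\|.
$$

By (2.3), $\int_0^\infty\mathfrak s(y)\,dt\le1/2$. Hence

$$
\|y(t)\|\ge|\langle y(t),v\rangle|\ge1-Ct^{1/2}\mathrm{Pe}^{1/4}-Ct\,\mathrm{Pe}^{3/4}\ge\tfrac12
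$$

for $t\le c'\mathrm{Pe}^{-3/4}$. Therefore $\langle(H-X)v,v\rangle\ge c'\mathrm{Pe}^{-3/4}/4$. ∎

For $k$ of order $(\mathrm{Pe}\log\mathrm{Pe})^3$, the bound furnished by Theorem 7 and Corollary 9 is $O(\mathrm{Pe}^{-1}\log^{-2}\mathrm{Pe})$. Theorem 12 shows that this bound fails when the constant in the threshold is too small, for every ROM built from these modes and one fixed additional vector.

### 6.2. Classical modal truncation

For full observation and $T=1$, (2.6) and (5.5) give, with $\omega=\omega_{k+1}$,

$$
\langle H_k^{\rm mod}s,s\rangle\ge\frac{c\,\|P_\omega s\|^2}{1+(\omega+\delta(\omega))^2}. \tag{6.1}
$$

The proof of (5.5) did not use $\vartheta>0$, so (6.1) holds for all admissible $k$. The exact Hessian satisfies $\|H\|\le2$.

**Theorem 13.** *For the cube example and every admissible $k$,*

$$
\|H_k^{\rm mod}\|\ge c\,e^{a_1\mathrm{Pe}/3}(k+\mathrm{Pe})^{-3},
$$

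*where $c>0$ is an absolute constant.*

*Proof.* Consider functions of $x_1$ multiplied by the lowest right eigenfunction in $(x_2,x_3)$. On these, $P_\omega$ acts as $e^{p_1x}\Pi_me^{-p_1x}$, where $1\le m\le k$ and $\Pi_m$ is the orthogonal projection onto the first $m$ sine functions. With $M=(m+\frac12)\pi$, the kernel of $\Pi_m$ is

$$
\frac{\sin M(x-x')}{2\sin(\pi(x-x')/2)}-\frac{\sin M(x+x')}{2\sin(\pi(x+x')/2)}.
$$

Its $L^2$ norm on $(2/3,1)\times(0,1/3)$ is positive for each $m$. By the Riemann–Lebesgue lemma it has a positive limit as $m\to\infty$. The corresponding block of $\Pi_m$ has rank at most $m$, so its operator norm is at least $cm^{-1/2}$. Inserting the weights gives $\|P_\omega\|\ge ce^{p_1/3}k^{-1/2}$.

Finally, (3.2), (3.3), and (4.6) give $\omega+\delta(\omega)\le C(k+\mathrm{Pe})$. Now apply (6.1). ∎

For variable advection, adding modes need not help at all.

**Theorem 14.** *For Couette advection with any $b>0$, there is $c>0$ such that, for all sufficiently large $\omega$,*

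$$
\|P_\omega\|\ge\exp\big(c\sqrt{\omega/\log\omega}\big). \tag{6.2}
$$

*For all sufficiently large admissible $k$,*

$$
\|H_k^{\rm mod}\|\ge\exp\big(c\,k^{1/4}/\sqrt{\log k}\big).
$$

*The latter bound also holds after augmentation by one fixed vector as in* [8, (5.5)].

*Proof.* Constants may depend on $b$. Put $\Gamma=3\omega\delta(\omega)\asymp\omega\log\omega$ and $N=\sqrt{\omega/\log\omega}$. For large $\omega$, Theorem 3 gives

$$
\begin{aligned}
\mathfrak s(v)&\le(\omega^2+\Gamma-1)\|v\|^2&&\text{on }\operatorname{range}P_\omega,\\
\mathfrak s(v)&\ge(\omega^2-\Gamma+1)\|v\|^2&&\text{on }\mathcal D\cap\ker P_\omega.
\end{aligned} \tag{6.3}
$$

Since $\Gamma\ge2\omega+1$, there is an integer $m\asymp\omega$ with $2\Gamma\le\omega^2-m^2\le3\Gamma$. On functions $u(x_1)e^{imx_2}$ the operator $A$ acts as $m^2+L$, where

$$
L=-\partial_x^2+iqx,\qquad q=bm,
$$

with Dirichlet conditions at $\pm1$. Let $P$ be the restriction of $P_\omega$ to these functions. It commutes with $L$. Set $\nu_\pm=\omega^2-m^2\pm\Gamma$.

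*Step 1: Pseudomodes.* For $\nu\in[\nu_-,\nu_+]$ put $r=\sqrt\nu$. Then $r^2\asymp\Gamma$, $r^2\ge q$, and $q/r\asymp N$. Define

$$
f(x)=e^{-irx}\int_{-r}^re^{\varphi(x,t)}dt,\qquad\varphi(x,t)=ixt+\frac{t^3/3-rt^2}q.
$$

Differentiation gives

$$
-f''+(iqx-\nu)f=qe^{-irx}\big[e^{\varphi(x,t)}\big]_{t=-r}^{t=r},
$$

which has modulus at most $2qe^{-2q/(3r)}$.

For $1/2\le|x|\le1$, $|t|\le r$, and $0\le y\le q/(8r)$,

$$
\operatorname{Re}\varphi(x,t+iy\operatorname{sign}x)\le-\frac y2+\frac{2ry^2}q-\frac{2rt^2}{3q}\le-\frac y4-\frac{2rt^2}{3q}.
$$

Move the path of integration to the other three sides of this rectangle. For these $x$ we obtain

$$
|f(x)|+|f'(x)|\le Cr^2e^{-q/(32r)}.
$$

On the other hand, $f(0)\ge1$ and $|f'|\le2rf(0)$, so $\|f\|_{L^2(-1/2,1/2)}\ge cr^{-1/2}$.

Multiply $f$ by a fixed smooth cutoff that is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$, and normalize. This gives unit vectors $u_\nu$, continuous in $\nu$, with

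$$
\|(L-\nu)u_\nu\|\le\eta:=e^{-cN}.
$$

*Step 2: Two independent pseudomodes.* Let $M=1+\|P\|$. We may assume $M\eta<1/4$, since otherwise (6.2) holds for $P$. The images of $Pu_\nu$ and $(I-P)u_\nu$ under $L-\nu$ have norm at most $M\eta$. By (6.3),

$$
\|(I-P)u_{\nu_-}\|\le M\eta,\qquad\|Pu_{\nu_+}\|\le M\eta.
$$

By continuity there is a $\nu$ with $\|Pu_\nu\|=\|(I-P)u_\nu\|\ge1/2$. These two vectors are linearly independent, so their span contains a unit vector $w$ with $w(0)=0$. Applying $P$ and $I-P$ shows that both coefficients of $w$ have modulus at most $2M$. Hence

$$
\rho:=\|(L-\nu)w\|\le4M^2\eta. \tag{6.4}
$$

*Step 3: A lower bound on $\rho$.* Test $(L-\nu)w$ with $w\operatorname{sign}x$ and take imaginary parts. Then test with $w$ and take real parts. Since $w$ vanishes at $-1,0,1$, we obtain

$$
q\int_{-1}^1|x||w|^2dx\le\rho,\qquad\|w'\|^2\le\nu+\rho.
$$

Integration by parts gives $1=\|w\|^2\le2\|xw\|\|w'\|$. Therefore $q\le4\rho(\nu+\rho)$, and $\rho\ge c/\log\omega$. Together with (6.4), this proves (6.2) for $P$, and hence for $P_\omega$. The bound on $H_k^{\rm mod}$ follows from (6.1) and $\omega_{k+1}\ge\sigma\sqrt k$.

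*Step 4: Augmentation.* By complex conjugation, the same estimate holds for the wave number $-m$. Thus there is a two-dimensional subspace on which $\|P_\omega s\|\ge e^{cN}\|s\|$.

Augmentation by $g$ as in [8] adds $(I-P_\omega)g$ to the trial space and $(I-P_\omega^*)g$ to the test space. The reduced system is block diagonal, so the reduced state is unchanged whenever $s\perp(I-P_\omega^*)g$. The two-dimensional subspace contains such an $s\ne0$, and (6.1) applies to it. ∎

By (6.2) and the uniform boundedness principle, no sequence of cutoffs tending to infinity makes the Couette eigenfunction expansion, ordered by real part, converge for all $s\in L^2$.

## 7. Conclusions

Under assumption (2.1), the slow spectral subspaces of a nonnormal operator approximate its dynamics as well as in the symmetric case, up to a logarithmic shift of the cutoff frequency. Classical modal truncation can lose this accuracy completely through its treatment of the initial value. Changing the test vectors near the cutoff recovers it, tolerates arbitrary augmentation, and gives an asymptotically best rank-$k$ Hessian under full observation. For advection diffusion, a constant times $(\mathrm{Pe}\log\mathrm{Pe})^d$ modes suffice, and this order is necessary for the model problem of [8].

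Several questions remain. Our additive constant in (4.6) is large, so the results establish orders and asymptotic constants but do not prescribe a practical width for the modified band of test vectors. We have assumed exact spectral subspaces and exact time integration. Finally, we have shown that augmentation preserves the error bounds, but not that it strictly reduces the error, as it does in the symmetric setting of [8].
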